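\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\setlist{nosep}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\wel}{\mathsf{Wel}}
\newcommand{\load}{\mathsf{load}}
\newcommand{\good}{\mathbf{1}_{\mathsf{good}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\p}{\mathsf{p}}

\title{\bf Learning Anonymous Pricing for Unit-Demand Buyers\\ with Doubly Logarithmic Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller has $B$ copies of each of $m$ items, and $n$ independent buyers with unknown value distributions arrive in adversarial order. An \emph{anonymous pricing} shows each buyer an independent draw from one fixed distribution over price vectors. Teng and Wang \cite{TW26} showed how to learn an anonymous pricing with near-optimal welfare when the supply is logarithmic in the size of the market, so that with high probability nothing sells out.

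For unit-demand buyers we reduce this dependence exponentially. Given $n$ samples, each from a uniformly random buyer, we learn an anonymous pricing that obtains a $1-\eps$ fraction of the optimal welfare once $B=\Omega(\eps^{-2}\log(\eps^{-1}\log(mn)))$. Given $n\log\log(mn)$ such samples, supply $\Omega(\eps^{-2}\log(1/\eps))$ is enough for any number of items. At these supplies many items can be mispriced or sold out, and buyers seek out the underpriced ones. We show that rare random discounts and random hiding of items keep the failures from spreading. In contrast, budget-additive buyers require supply $\Omega(\eps^{-2}\log m)$, even if the distributions are known and each buyer is interested in only a constant number of items.
\end{abstract}

\section{Introduction}

Consider a seller with $m$ kinds of items and $B$ copies of each. Buyers arrive one at a time, look at the posted prices, and take what they like best among the items in stock. The seller wants to maximize \emph{social welfare}. She knows the buyers only through samples and has no control over their order.

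Teng and Wang \cite{TW26} proposed to solve this problem with \emph{anonymous pricing}, in which prices may be random but ignore the buyer's identity, the time and the history. For general online resource allocation, they learn such a pricing from $\widetilde O(m/\eps^2)$ samples per buyer (for generic distributions) or from $n$ pricing queries per buyer (given an estimate of the optimum). Both results need $B=\Omega(\eps^{-2}\log(mn/\eps))$. The logarithm pays for a union bound, after which every item is correctly priced and none sells out. A seller with a large catalogue and modest stock has neither guarantee, and she faces two problems.
\begin{itemize}
\item \emph{Stockouts spread.} A buyer who finds her favorite item gone takes another one, which may then sell out as well. These overload cascades \cite{CDH+17} are serious: at any fixed supply, static prices cannot guarantee more than half of the optimum, even for unit-demand buyers with known distributions \cite{Hua26}.
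\item \emph{Buyers select the learner's mistakes.} It is of little use that each item is correctly priced with probability $0.99$. A flexible buyer heads for the cheapest items, and those may be exactly the ones whose demand was underestimated.
\end{itemize}
This leads to the following question.
\begin{quote}
\emph{Can a near-optimal \textbf{anonymous pricing} be learned from \textbf{few samples} when the supply is \textbf{far below} $\log m$, so that some items are bound to be mispriced and sold out?}
\end{quote}

\subsection{Model}

\subsubsection{Online Allocation with Unit-Demand Buyers}
Buyer $i\in[n]$ has a value vector $v_i\in\mathbb R^m_{\ge0}$ drawn independently from $\D_i$, and wants at most one item. Her values may be unbounded, may have atoms, and may be correlated across items. Every item has $B$ copies, where $3\le B\le n$. Let $\nu=\sum_i\D_i$. As in \cite{TW26}, the benchmark is the linear program
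\[
\opt:=\max\Big\{\int\sum_j v_jx_j(v)\,d\nu\ :\ x\ge0,\quad \sum_jx_j(v)\le1\ \ \forall v,\quad \int x_j\,d\nu\le B\ \ \forall j\Big\},
\]
which is at least the expected optimum in hindsight. We assume $0<\opt<\infty$. Giving each buyer her favorite item with probability $1/n$ is feasible, so
\begin{equation}\label{eq:crude}
\textstyle\int\|v\|_\infty\,d\nu\le n\cdot\opt .
\end{equation}

\subsubsection{Pricing Mechanisms}
An \emph{anonymous pricing} is a distribution over price vectors in $[0,\infty]^m$, where an infinite price means that the item is not offered. Each buyer sees an independent draw and makes a utility-maximizing choice among the items in stock. She never takes an item that she values at zero, and all other ties are adversarial. The sale continues when items run out. In our positive result the arrival order may depend on all values and all price draws.

\subsubsection{Learning from Samples}
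The learner knows $m,n,B$ and receives $T$ independent \emph{unlabeled samples}. Each is a fresh value vector of a uniformly random buyer, that is, a draw from $\nu/n$. Such samples can be produced with the sample access of \cite{TW26}. The case $T=n$ is one sample per buyer on average. For identically distributed buyers it is the usual single-sample model.

\subsection{Main Results}

For unit-demand buyers the answer to our question is yes.

\begin{Theorem}[Informal Theorem~\ref{thm:main}]\label{thm:intro}
For unit-demand buyers, $T\ge n$ unlabeled samples suffice to learn an \textbf{anonymous} pricing with expected welfare $(1-\eps)\opt$ under adversarial arrivals, provided that each item has $B$ copies and
\[
B=\Omega\Big(\frac1{\eps^2}\Big(\log\frac1\eps+\frac nT\log\log(mn)\Big)\Big).
\]
\end{Theorem}

With $T=n$, the dependence of the supply on the market size is exponentially smaller than in \cite{TW26}, and the number of samples drops by a factor of about $m/\eps^2$. With $T=n\log\log(mn)$, the supply is that of the classical bound for a single item with known distributions \cite{HKS07}. We need no genericity and no estimate of $\opt$.

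Our second result shows that the theorem does not extend to submodular buyers.

\begin{Theorem}[Informal Theorem~\ref{thm:lower}]
For budget-additive buyers, each interested in $O(1)$ items, a $(1-\eps)$-approximate anonymous pricing with small $\eps$ requires $B=\Omega(\eps^{-2}\log m)$ in the worst case, even if the distributions are known.
\end{Theorem}

\subsection{Technical Overview}

\noindent\textbf{The obstacle.} Suppose that a huge number of items should each cost $1$, and that unlucky samples lead us to price a tiny fraction of them at $1/2$. Suppose also that $B$ buyers value all these items at $0.9$, and have a common fallback item $j$ worth $0.1$. In the sample these buyers take the underpriced items, so $j$ looks unwanted and gets a low price. In the real market the underpriced items sell out, and the buyers fall back on $j$ and exhaust it. So $j$ can fail almost surely, although nothing was wrong with its own samples. Our proof rules out such selection using three ingredients.

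\begin{itemize}
\item \textbf{Random hiding.} With probability $\eps$ we show a buyer only a random fraction of the items, and we calibrate prices to the resulting demand. Then the expected number of buyers who have $j$ as their $r$-th choice is $O(r^2B/\eps)$. Every stockout is certified by a tree of items, linked by preference lists, whose total first-choice demand reaches its total supply. Hiding bounds the number of such trees.
\item \textbf{Stable prices and rare discounts.} We clear the sample market against a supply that grows very slightly with the price. This makes the log-prices Lipschitz in $\ell_1$ as functions of the supply. We also offer every item at every price level, with a small probability inversely proportional to the demand the offer would attract. Changing a few samples then changes the probability of each offer by only a polylogarithmic factor.
\item \textbf{A switching argument.} If the true demand for a set $W$ of items is too high, there are many ways to add to the sample $k$ buyers who choose an item of $W$, and few ways to undo the addition. So $W$ is mispriced with probability $e^{-\Omega(\eps^2B|W|)}$. By the previous ingredient, the trees present before the addition lie in a family of weight $\mathrm{poly}(B\log(mn))^{|W|}$ determined by the sample after it. We take a union bound over this family, and this is where $\log\log(mn)$ enters.
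\end{itemize}

\subsection{Discussion on the Assumptions}

\subsubsection{Why Unit Demand?}
A displaced unit-demand buyer takes at most one other item, so excess demand moves around but does not grow. Once she can replace one item by several, a rare stockout can sustain itself. Section~\ref{sec:lower} turns this into a lower bound.

\subsubsection{What Is Not Settled?}
We do not know whether the $\log\log(mn)$ term is necessary when $T=n$. Our proof uses that the samples are i.i.d., so it does not cover exactly one sample from each of $n$ different distributions. We also bound only the number of samples. The learner solves a fixed-point problem, and we make no claim about its running time.

\subsection{Related Work}

\noindent\textbf{Online Resource Allocation through Samples.}
Ghuge, Singla and Wang \cite{GSW25} gave a single-sample dynamic pricing for heterogeneous buyers with polylogarithmic budgets. Faw, Singla and Wang \cite{FSW26} lowered the budget to $O(\eps^{-2}\log(m/\eps))$, with a policy that depends on the identity of the request. These works and \cite{TW26} allow general requests, for which supply $\Omega(\log m)$ is necessary for every algorithm \cite{GSW25}. We borrow from \cite{FSW26} the idea of bounding the value earned on bad events by rescaling it into a feasible LP solution.

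\smallskip\noindent\textbf{Anonymous Pricing with Known Distributions.}
Static prices give a $1/2$-approximation for XOS buyers \cite{FGL15}, and Huang \cite{Hua26} proved that no fixed supply improves this, even for unit demand. Chawla, Dang, Huang and Wang \cite{CDHW25} obtain a ratio tending to $1-1/e$ with prices that depend on the remaining stock, and $1-O(\sqrt{\log B/B})$ with dynamic personalized prices. The work closest to our cascade analysis is by Chawla et al.\ \cite{CDH+17}. They prove stability, by a reduction to trees, when buyers are forwarded along a graph of bounded in-degree, and deduce guarantees independent of $m$ for time-of-use pricing. Our witness trees follow their idea. In our setting the forwarding graph has unbounded degree, and it is correlated with the pricing errors.

\smallskip\noindent\textbf{Generalization of Equilibrium Prices.}
Hsu et al.\ \cite{HMR+16} and D\"utting et al.\ \cite{DKL+24} show that sample-based prices generalize through uniform convergence, at a cost polynomial in $m$. Our switching argument is instead in the spirit of Clarkson and Shor \cite{CS89}. Our welfare analysis treats a fresh buyer as one more member of the sample, as do Kesselheim et al.\ \cite{KRTV18}.

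\section{Sample Complexity for Learning Anonymous Prices}\label{sec:main}

\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $\eps\in(0,1/20]$ and $T\ge n$. Suppose that the buyers are unit-demand and that
\[
B\ge\frac C{\eps^2}\Big(\ln\frac1\eps+\frac nT\ln\ln(mn)\Big).
\]
Given $T$ unlabeled samples, Algorithm~\ref{alg} outputs an anonymous pricing with expected welfare at least $(1-O(\eps))\opt$. The expectation is over the samples, the values and the prices, and the arrival order may depend on all of them.
\end{Theorem}

\subsection{The Algorithm}

\noindent\textbf{Parameters.} Set
\[
N=\frac T{4n},\qquad \Lambda=\lceil4NB\ln(mn)\rceil,\qquad b=\lfloor(1-7\eps)NB\rfloor,\qquad \beta=\Lambda^{-6},\qquad\kappa=\Lambda^{-10}.
\]
Note that $\Lambda\ge B$. We will use the following consequences of the hypothesis freely, where $C'$ can be made as large as we like by increasing $C$:
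\begin{equation}\label{eq:large}
\eps^2B\ge C'\ln(B/\eps),\qquad \eps^2NB\ge C'\ln\Lambda,\qquad \eps\Lambda\ge C'\ln(mn\Lambda).
\end{equation}
A \emph{batch of rate $t$} consists of $\mathrm{Poisson}(tn)$ fresh samples. It is a Poisson process with intensity $t\nu$.

Given a scale $H>0$, the \emph{price levels} are $\p(\ell)=H(mn\Lambda)^{-7}(1+\kappa)^\ell$ for $\ell=0,\dots,L$, where $L$ is the first level with $\p(L)\ge2H$. Then $L\le\Lambda^{11}$. An \emph{offer} is a pair $o=(j,\ell)$ of an item and a level.

\smallskip\noindent\textbf{The pricing.} A vector $\theta\in[0,L]^m$ and probabilities $q=(q_o)$ define an anonymous pricing $(\theta,q)$ through the following independent choices.
\begin{itemize}
\item Item $j$ has \emph{base level} $\lfloor\theta_j+U_j\rfloor$, where $U_j$ is uniform on $[0,1)$. We write $\pi_o(\theta)$ for the probability that $o$ is the base offer of its item.
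\item Each offer $o$ is activated with probability $q_o$. Item $j$ is posted at the lowest level $\ell_j$ among its base level and its activated levels. It is \emph{discounted} if $\ell_j$ is below the base level.
\item Let $P_j=\zeta_j\p(\ell_j)$, where $\zeta_j$ is uniform on $[1,1+\kappa]$. Draw $X\in[-\eps,\eps]$ with density proportional to $e^{-\Lambda|x|}$.
\item Let $\rho=1$ with probability $1-\eps$, and let $\rho$ be uniform on $[0,1]$ otherwise. Given $\rho$, each item is \emph{visible} independently with probability $\rho$.
\end{itemize}
A visible item costs $e^{-X}P_j$, and the other items are not offered. Define the \emph{effective values} $\tilde v_j=e^Xv_j\one[j\text{ visible}]$. A buyer's \emph{list} consists of the items with $\tilde v_j>P_j$, in decreasing order of $\tilde v_j-P_j$. Because of $\zeta$ there are almost surely no ties. She buys the first item on her list that is in stock.

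\smallskip\noindent\textbf{The sample market.} Call a buyer \emph{low} if $\|v\|_\infty\le H$. Split $[0,1)$ into $mn$ equal cells. A \emph{decorated buyer} $z$ consists of a low value vector together with a draw of $X$, $\zeta$, the visible set, and the cell of each $U_j$. Let $\tilde\nu$ be the measure on decorated buyers induced by $\nu$.

Let $y_{z,j}(\theta)$ be the probability that $j$ is the first choice of $z$ under the pricing $(\theta,0)$, over the positions of the $U$'s within their cells. This is continuous in $\theta$. For a finite collection $S$ of decorated buyers, let $Y_j(\theta)=\sum_{z\in S}y_{z,j}(\theta)$. Given extra supplies $c\in\mathbb Z^m_{\ge0}$, we call $\theta\in[0,L]^m$ an \emph{equilibrium} of $(S,c)$ if for every $j$,
\begin{equation}\label{eq:eq}
Y_j(\theta)\le b-2\beta+\beta\theta_j/L+c_j,\qquad\text{with equality if }\theta_j>0 .
\end{equation}

\begin{Lemma}\label{lem:eq}
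There is a unique equilibrium $\theta(S,c)$, and $\|\theta(S,c)-\theta(S,c')\|_1\le(L/\beta)\|c-c'\|_1$.
\end{Lemma}
\begin{proof}
Consider the map that adds to each $\theta_j$ the left side of \eqref{eq:eq} minus its right side, and then clips to $[0,L]$. It has a fixed point by Brouwer's theorem. No low buyer accepts level $L$, so the fixed point has all $\theta_j<L$ and satisfies \eqref{eq:eq}.

Let $\theta,\theta'$ be equilibria for $c,c'$, and let $J=\{j:\theta_j>\theta'_j\}$. In passing from $\theta$ to $\theta'$, prices in $J$ weakly fall and all other prices weakly rise. Hence $\sum_JY_j(\theta)\le\sum_JY_j(\theta')$. Since $\theta_j>0$ on $J$, \eqref{eq:eq} gives $\frac\beta L\sum_J(\theta_j-\theta_j')\le\sum_J(c'_j-c_j)$. Adding the symmetric inequality proves the bound, and the case $c=c'$ gives uniqueness.
\end{proof}
We write $\theta(S)=\theta(S,0)$.

\smallskip\noindent\textbf{The demand for a discount.} For a \emph{profile} $w=(v,X,\zeta)$, order the offers $o=(j,\ell)$ by the utility $e^Xv_j-\zeta_j\p(\ell)$. Write $\succ_w$ for this order, and $o\succ_w\emptyset$ if the utility is positive. Let $\bar\nu$ be the measure on profiles induced by $\nu$, including buyers who are not low. Define
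\[
h_w(o;\theta)=\sum_{\substack{o'\succ_wo\\ o'\text{ of another item}}}\pi_{o'}(\theta),\qquad
d_w(o;\theta)=\frac{\one[o\succ_w\emptyset]}{(1+h_w(o;\theta))^2},\qquad
D_o(\theta)=\int d_w(o;\theta)\,d\bar\nu .
\]

\begin{algorithm}[h]
\caption{\textsc{Equilibrium Pricing with Hiding and Discounts}}\label{alg}
Let $H$ be the largest value in a batch of rate $1/4$. If this batch contains no positive value, output zero prices and stop.\\
Draw $t$ uniformly from $[(1-\eps)N,N]$. Take a batch of rate $t$, and let $S$ consist of its low buyers, independently decorated. Set $\theta=\theta(S)$.\\
Take a batch of rate $1/4$ and draw a profile $w$ for each of its buyers. For each offer $o$, set $\widehat D_o=4\sum_wd_w(o;\theta)$ and $q_o=\Lambda^{-15}/(\widehat D_o+\Lambda)$.\\
Output the anonymous pricing $(\theta,q)$.
\end{algorithm}

\subsection{Proving Theorem~\ref{thm:main}}

\noindent\textbf{Pre-processing.} The three batches need more than $T$ samples with probability $e^{-\Omega(n)}$, in which case the output is arbitrary. By \eqref{eq:crude} this costs $O(\eps)\opt$, so we analyze the algorithm as if the samples never ran out. Next, with probability at least $1-2\eps$,
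\begin{equation}\label{eq:H}
\nu(\|v\|_\infty>H)\le4\ln(1/\eps)\qquad\text{and}\qquad H\le n^2\opt .
\end{equation}
Indeed, the first batch misses any fixed set of $\nu$-measure at least $4\ln(1/\eps)$ with probability at most $\eps$, and $\E H\le n\opt$ by \eqref{eq:crude}. Suppose that \eqref{eq:H} holds with $H=0$. Then by Markov's inequality, zero prices give each buyer her favorite item with probability at least $1-\eps$, whatever her values. So from now on we condition on a value $H>0$ that satisfies \eqref{eq:H}.

\smallskip\noindent\textbf{Notations.} For a pricing $(\theta,q)$ we use the following.
\begin{itemize}
\item $K(j_1,\dots,j_r)$ is the expected number of buyers whose list begins with $j_1,\dots,j_r$. For a set $W$ of items, $\load(W)=\sum_{j\in W}K(j)$.
\item $\wel_j=\sum_i\E\big[v_{ij}\one[j\text{ is the first choice of }i]\big]$, and $\wel=\sum_j\wel_j\le n\opt$.
\item A decorated buyer is \emph{clean} at $\theta$ if her cells determine all base levels. The buyers who are not clean have $\tilde\nu$-measure at most $1$. Let $\mu_W(\theta)$ be the $\tilde\nu$-measure of the clean buyers whose first choice under $(\theta,0)$ lies in $W$.
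\item The pricing is \emph{good} if every item has load at most $\Lambda$ under $(\theta,0)$, and every offer satisfies $\Lambda^{15}q_o(D_o(\theta)+\Lambda)\in[\frac12,2]$.
\end{itemize}

\smallskip\noindent\textbf{First choices are near-optimal.} The next two lemmas describe the learned pricing in the absence of stockouts.

\begin{Lemma}\label{lem:good}
The learned pricing is good with probability at least $1-(mn\Lambda)^{-10}$. Every good pricing satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item For each $j$, the expected number of buyers whose first choice is $j$ at a discount is at most $\Lambda^{-3}$.
\item $\load(W)\le\mu_W(\theta)+\eps B|W|$ for every set $W$ of items.
\item $\pi_o(\theta)\le\Lambda^2/(D_o(\theta)+\Lambda)$ for every offer $o$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lem:wel}
The learned pricing satisfies $\E[\wel]\ge(1-O(\eps))\opt$.
\end{Lemma}

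\noindent\textbf{Stockouts have witnesses.} A \emph{tree} rooted at item $j_0$ is built from $W=\{j_0\}$ by repeatedly attaching a \emph{branch} $(Q,j)$. Here $j\in W$, and $Q$ is a sequence of between $1$ and $\Lambda$ distinct items outside $W$, which join $W$ as children of $j$. We identify a tree $\T$ with its root and its set of branches. Its \emph{size} is $|W|$, and its weight is $K(\T)=\prod_{(Q,j)\in\T}K(Q,j)$.

The tree is \emph{realized} if, for each branch $(Q,j)$, some buyer's list begins with $Q$ followed by $j$. Different branches start with different items and so need different buyers. By independence, $\T$ is realized with probability at most $K(\T)$. A realized tree is a \emph{witness} if at least $B|W|$ buyers have their first choice in $W$.

\begin{Lemma}\label{lem:witness}
(a) If some set of buyers, arriving in some order, sells out item $j_0$, then their lists contain a witness that is rooted at $j_0$ or has size greater than $\Lambda$.

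(b) The branches of a tree of size greater than $\Lambda$ can be partitioned into trees with between $\Lambda$ and $3\Lambda^2$ non-root items each.
\end{Lemma}
\begin{proof}
(a) If no buyer skips more than $\Lambda$ sold-out items, start with $W=\{j_0\}$. Otherwise stop the process just before the first buyer who does, and start with the single branch formed by the first $\Lambda+1$ items on her list.

Suppose that some purchaser of an item of $W$ has her first choice outside $W$. Let $j$ be the first item of $W$ on her list, let $Q$ consist of the items before it, and attach $(Q,j)$. She skipped all of $Q$, so $|Q|\le\Lambda$ and these items are sold out. Repeat this step as long as possible. At the end all items of $W$ are sold out, and all their $B|W|$ purchasers have first choices in $W$.

(b) If there are at most $3\Lambda^2$ non-root items, we are done. Otherwise take a deepest item $j$ with at least $\Lambda$ proper descendants. Each branch at $j$ accounts for at most $\Lambda^2$ of them. Collect branches at $j$, with everything below them, until they contain at least $\Lambda$ items other than $j$. This is a tree with at most $2\Lambda^2$ non-root items. Removing it leaves at least $\Lambda$ non-root items, and we continue by induction.
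\end{proof}

We count trees with the following standard branching bound.

\begin{Lemma}\label{lem:count}
Let $K\ge0$ be any weights on branches, and let $x>0$ and $(e_j)$ satisfy $\sum_Qx^{|Q|}K(Q,j)\le e_j$ for all $j$. Then for every root $j_0$,
\[
\sum_{\T\text{ rooted at }j_0}K(\T)\,x^{|W|-1}\exp\Big(-\sum_{j\in W}e_j\Big)\le1 .
\]
\end{Lemma}
\begin{proof}
Use induction on the maximum height allowed. If the bound holds for all roots at the previous height, then the sum is at most $e^{-e_{j_0}}\prod_Q\big(1+x^{|Q|}K(Q,j_0)\big)\le1$.
\end{proof}

\noindent\textbf{Trees cannot select the pricing errors.} This is the core of the proof. The first lemma is a moment bound for the true demand on a fixed set. It remains valid under an arbitrary weight $\phi$, at the price of moving $\theta$ slightly.

\begin{Lemma}[Switching]\label{lem:switch}
Fix the rate $t$, a set $W$ of $s$ items, an integer $k\ge1$ and a function $\phi\ge0$. Let $\phi^+(\theta')\ge\phi(\theta)$ whenever $\|\theta-\theta'\|_1\le kL/\beta$. Then
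\[
\E\Big[\big(t\,\mu_W(\theta(S))\big)^k\,\phi(\theta(S))\Big]\le\binom{k+s-1}{s-1}(bs+k)^k\cdot\E\big[\phi^+(\theta(S))\big].
\]
\end{Lemma}
\begin{proof}
Call an ordered $k$-tuple $R$ of distinct members of $S$ \emph{removable} if, at $\theta(S\setminus R)$, each of its members is clean and has her first choice in $W$. By the Mecke formula (Theorem~\ref{thm:mecke}), the left side equals $\E\sum_{R\text{ removable}}\phi(\theta(S\setminus R))$.

Given a removable $R$, let $c_j$ be the number of its members who choose $j$. Adding $R$ to $S\setminus R$ and adding $c$ to the supply preserves \eqref{eq:eq}. So $\theta(S\setminus R)=\theta(S,c)$ by uniqueness, and Lemma~\ref{lem:eq} gives $\phi(\theta(S\setminus R))\le\phi^+(\theta(S))$.

There are $\binom{k+s-1}{s-1}$ possible vectors $c$. For each of them, \eqref{eq:eq} shows that at most $bs+k$ members of $S$ are clean and choose an item of $W$ at $\theta(S,c)$. So at most $(bs+k)^k$ removable tuples have this $c$.
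\end{proof}

The second lemma says that all good pricings near a given $\theta'$ are dominated by one set of weights of small total mass.

\begin{Lemma}[Domination]\label{lem:dom}
Fix $\theta'$. Let $K^+(Q,j)$ and $\wel_j^+$ be the suprema of $K(Q,j)$ and $\wel_j$ over all good pricings $(\theta,q)$ with $\|\theta-\theta'\|_1\le\Lambda^{20}$, or zero if there are none. Let $\Delta=\Lambda^{360}$. Then for all $j$ and all $1\le r\le\Lambda$,
\[
\sum_{|Q|=r}K^+(Q,j)\le\Delta^{r+1},\qquad\text{and}\qquad\sum_j\wel_j^+\le\Delta\cdot\opt .
\]
\end{Lemma}

We prove Lemmas~\ref{lem:good}, \ref{lem:wel} and~\ref{lem:dom} in Appendix~\ref{app:proofs}, and first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the learned pricing, call a tree \emph{light} if $\load(W)\le(1-\eps)B|W|$, and \emph{heavy} if $\load(W)>(1-2\eps)B|W|$. Every tree is at least one of the two.

\smallskip\noindent\textbf{Bounding light witnesses.} Fix the pricing. Suppose that item $j$ would have rank $a$ on a buyer's list if all items were visible. Its probability of having rank $r\le a$ after hiding is
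\[
(1-\eps)\one[a=r]+\eps\int_0^1\binom{a-1}{r-1}\rho^r(1-\rho)^{a-r}d\rho=(1-\eps)\one[a=r]+\frac{\eps r}{a(a+1)} .
\]
This is at most $3r^2/\eps$ times its probability of having rank $1$. Hence $\sum_{|Q|=r}K(Q,j)\le(12/\eps)^rK(j)$ for $r\ge1$. Lemma~\ref{lem:count} therefore applies with $x=\eps/(24B)$ and $e_j=K(j)/B$. It shows that the light trees of size $s$ with a given root have total weight at most $(24eB/\eps)^s$.

Fix such a tree, and fix the at most $s-1$ buyers who realize its branches. For the tree to be a witness, the other buyers must supply at least $(B-1)s$ first choices in $W$, against a mean of at most $(1-\eps)Bs$. By Bernstein's inequality this has probability at most $e^{-\eps^2Bs/9}$. By \eqref{eq:large},
\begin{equation}\label{eq:light}
\pr[\text{some light witness of size $s$ is rooted at }j]\le\big(24eB\eps^{-1}e^{-\eps^2B/9}\big)^s\le(\eps/2)^s .
\end{equation}

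\noindent\textbf{Bounding heavy trees.} Let $\Phi_j(s)$ be the total weight of the heavy trees of size $s$ rooted at $j$. We claim that for $s\le4\Lambda^2$,
\begin{equation}\label{eq:heavy}
\E[\good\Phi_j(s)]\le\Lambda^{-s}\qquad\text{and}\qquad\E\Big[\good\sum_j\wel_j\Phi_j(s)\Big]\le\Lambda^{-s}\opt .
\end{equation}
Fix $t$ and a tree $\T$ of size $s$ rooted at $j$. If the pricing is good and $\T$ is heavy, then Lemma~\ref{lem:good}(b) gives $t\mu_W(\theta)\ge(1-4\eps)NBs$. Take $k=\lfloor\eps NB\rfloor s$. Then
\[
bs+k\le(1-6\eps)NBs,\qquad \binom{k+s-1}{s-1}\le\Lambda^s,\qquad kL/\beta\le\Lambda^{20}.
\]
Apply Lemma~\ref{lem:switch}, where $\phi(\theta)$ is the supremum of $K(\T)\wel_j$ over all $q$ for which $(\theta,q)$ is good. With $K^+$ and $\wel^+$ taken at $\theta'=\theta(S)$, we get
\begin{align*}
\E\big[\good\one[\T\text{ heavy}]\,K(\T)\wel_j\big]
&\le\Lambda^s\Big(\frac{1-6\eps}{1-4\eps}\Big)^k\,\E\big[K^+(\T)\wel^+_j\big]\\
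&\le\big(\Lambda e^{-\eps^2NB}\big)^s\,\E\big[K^+(\T)\wel_j^+\big].
\end{align*}
By Lemma~\ref{lem:dom}, Lemma~\ref{lem:count} applies to $K^+$ with $x=1/(2\Delta^2)$ and $e_j=1$. So for every $S$, the trees of size $s$ rooted at $j$ have total $K^+$-weight at most $(2e\Delta^2)^s$. Summing over $\T$ and $j$ bounds the second expectation in \eqref{eq:heavy} by
\[
\big(2e\Delta^2\Lambda e^{-\eps^2NB}\big)^s\Delta\cdot\opt\le\Lambda^{-s}\opt,
\]
where we used \eqref{eq:large}. The first bound follows in the same way without the factor $\wel_j$.

\smallskip\noindent\textbf{Putting everything together.} Consider a witness of size greater than $\Lambda$ that is not light, and split it by Lemma~\ref{lem:witness}(b). The pieces cover $W$, and their sizes sum to at most $(1+1/\Lambda)|W|$. Since $(1-2\eps)(1+1/\Lambda)\le1-\eps$, some piece is heavy.

Now suppose that buyer $i$ finds her first choice $j$ sold out. By Lemma~\ref{lem:witness}(a), the lists of the \emph{other} buyers contain one of the following:
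\begin{itemize}
\item a light witness rooted at $j$;
\item a light witness of size greater than $\Lambda$;
\item a realized heavy tree of size at most $\Lambda$ rooted at $j$;
\item a realized heavy tree of size in $(\Lambda,4\Lambda^2]$.
\end{itemize}
These events do not involve the arrival order. Given the pricing, they are independent of the values and the price draw of buyer $i$. By \eqref{eq:light}, the expected welfare given the pricing is at least
\[
\good\sum_j\wel_j\Big(1-\eps-m2^{-\Lambda}-\sum_{s\le\Lambda}\Phi_j(s)-\sum_{j'}\sum_{\Lambda<s\le4\Lambda^2}\Phi_{j'}(s)\Big).
\]
Take expectations, and use \eqref{eq:heavy}, Lemma~\ref{lem:good} and $\wel\le n\opt$. The expected welfare is at least
\[
(1-2\eps)\,\E[\wel]-\Big(n(mn\Lambda)^{-10}+\frac2\Lambda+mn\Lambda^{-\Lambda}\Big)\opt,
\]
which is $(1-O(\eps))\opt$ by Lemma~\ref{lem:wel}.
\end{proof}

\section{Logarithmic Supply Is Necessary for Budget-Additive Buyers}\label{sec:lower}

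In this section a buyer may take a set of items, with at most one copy of each. Her valuation is \emph{budget-additive} if it has the form $v(I)=\min\{R,\sum_{j\in I}v_j\}$. Such valuations are submodular, so dynamic prices lose only $O(\sqrt{\log B/B})$ on them \cite{CDHW25}.

\begin{Theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $D$ such that the following holds for all sufficiently large $m$ and all sufficiently large even $B$. There is an instance with at most $m$ items, $B$ copies of each, and independent budget-additive buyers who each value at most $D+1$ items, with this property. For every anonymous pricing, some fixed arrival order gives expected welfare at most $1-c_0\min\{1,\sqrt{\ln m/B}\}$ times the expected optimum in hindsight.
\end{Theorem}

\begin{proof}
\textbf{The instance.} Let $g$ be a large constant. By Theorem~\ref{thm:ac}, there is a bounded-degree graph with $M=\Theta(m)$ vertices, $M\le m/g$, in which every set of at least $M/2$ vertices contains a path on $\Omega(M)$ vertices. Replace each vertex by a \emph{cluster} of $g$ items. Let $\mathcal N(j)$ be the set of items in the clusters adjacent to that of $j$. Let $D$ be a constant bound on $|\mathcal N(j)|$, and put $R=2D+2$. Each item $j$ has two kinds of buyers.
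\begin{itemize}
\item There are $B$ \emph{local} buyers. Each has value $1$ for $j$ with probability $1/2$, and no value otherwise. She buys if she has value $1$ and the price is at most $1$.
\item There are $B/2$ \emph{mobile} buyers with $v(I)=\min\{R,\ R\one[j\in I]+2|I\cap\mathcal N(j)|\}$.
\end{itemize}
Serving all mobile buyers and then as many local buyers as possible shows that the expected optimum is at least $gM\big((R+1)B/2-\sqrt B/2\big)$.

In any outcome, let $x_j$ be the number of mobile buyers of $j$ who do not get $j$, and let $y_j\le B/2+x_j$ be the number of its local buyers who do. A mobile buyer without her own item gets value at most $R-2$. So the welfare is at most $gM(R+1)B/2-\sum_j\mathsf{loss}_j$, where
\[
\mathsf{loss}_j=2x_j+B/2-y_j\ \ge\ \max\{x_j,\ B/2-y_j\}.
\]
Let $C_0$ be the absolute constant specified below, and set
\[
a=\Big\lfloor\min\Big\{\frac B{100g},\ \sqrt{\frac{B\ln M}{2C_0g}}\Big\}\Big\rfloor .
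\]
Since $a/\sqrt B$ is large when $m$ and $B$ are large, it suffices to find an order with $\E\sum_j\mathsf{loss}_j=\Omega(Ma)$.

Call an item \emph{open} if its price is at most $1$ with probability at least $1-a/B$. An item that is not open has $\E[\mathsf{loss}_j]\ge a/2$ in every order. So we may assume that at least half of the clusters contain only open items. We pick a path through $\Omega(M)$ of these clusters.

\smallskip\noindent\textbf{The cascade.} The buyers arrive cluster by cluster along the path, and all remaining buyers come afterwards. For each item, $a$ of its mobile buyers are designated \emph{late}, and the late buyers come last within their cluster. A cluster is \emph{jammed} if all its items sell out before its late buyers arrive. A mobile buyer takes her own item if it is in stock at price at most $1$. If it is sold out, she takes every item of $\mathcal N(j)$ that is in stock at price at most $1$.

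For an item $j$ on the path, let $Z_j$ count its local buyers of value $1$ and its non-late mobile buyers who see a price at most $1$ for $j$. Let $Z_j'$ count the late buyers of the previous cluster who see a price at most $1$ for $j$. A cluster \emph{starts} if $Z_j\ge B$ for all its items, and it \emph{passes} if $Z_j+Z_j'\ge B$ for all its items. A cluster is jammed if it starts, or if it passes and the previous cluster is jammed.

We have $Z_j\ge B$ whenever $B/2+2a$ local buyers are counted and at most $a$ non-late mobile buyers are not. The first event is a deviation of at most $3a$ for a binomial variable with $B$ trials and success probability in $[\frac14,\frac12]$. The second is independent of it and has probability at least $1/2$ by Markov's inequality. The standard lower bound on binomial tails gives $\pr[Z_j\ge B]\ge e^{-C_0a^2/B}$ for an absolute constant $C_0$. So the clusters start independently, each with probability at least $\sigma=e^{-C_0ga^2/B}\ge M^{-1/2}$.

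After the first cluster, $Z_j+Z'_j$ is a sum of at most $2B$ independent indicators with mean at least $B-2a+ga/2\ge B+ga/4$. By Hoeffding's inequality, such a cluster fails to pass with probability at most $ge^{-g^2a^2/(16B)}$. This is at most $\sigma/10$ when $g$ is large.

Consider any cluster beyond position $\lceil1/\sigma\rceil$. With probability at least $1-1/e-1/5>0.4$, one of the $\lceil1/\sigma\rceil$ clusters ending with it starts and all of them pass. In that case it is jammed, and each of its items has $x_j\ge a$. There are $\Omega(M)$ such clusters, which proves the theorem.
\end{proof}

\appendix
\section{Basic Tools}

We use Bernstein's inequality in the following form. Let $Z$ be a sum of independent $[0,1]$-valued variables, or the sum of a $[0,1]$-valued function over a Poisson process. Then $Z-\E Z\ge x$ and $Z-\E Z\le-x$ each have probability at most $\exp\big(-\frac{x^2/2}{\E Z+x/3}\big)$.

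\begin{Theorem}[Mecke and perturbation formulas; see \cite{LP17}]\label{thm:mecke}
Let $S$ be a Poisson process with finite intensity $t\tilde\nu$. For measurable $F\ge0$,
\[
\E\sum_RF(R,S\setminus R)=t^k\,\E\int F\big((z_1,\dots,z_k),S\big)\,d\tilde\nu^k,
\]
where $R$ ranges over the ordered $k$-tuples of distinct points of $S$. If $V(S+z)-V(S)$ is bounded, then $\frac d{dt}\E V(S)=\E\int\big(V(S+z)-V(S)\big)d\tilde\nu(z)$.
\end{Theorem}

\begin{Theorem}[\cite{Dem82,Leo83}]\label{thm:walras}
In a finite market with unit-demand buyers, let $\lambda_j$ be the drop in optimal welfare when one copy of item $j$ is removed. In every optimal allocation, each buyer receives a utility-maximizing option at prices $\lambda$, and each item with $\lambda_j>0$ is fully allocated.
\end{Theorem}

\begin{Theorem}[\cite{AC88}]\label{thm:ac}
For every $\ell$ there is a graph with $O(\ell)$ vertices and maximum degree $O(1)$ that still contains a path of length $\ell$ after any half of its vertices are deleted.
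\end{Theorem}

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:proofs}

The distribution of $\rho$ enters through two estimates. For all $h\ge0$,
\begin{equation}\label{eq:rho}
\E[\rho e^{-\rho h}]\le\frac3{(1+h)^2}\qquad\text{and}\qquad\E[\rho(1-\rho h)^+]\ge\frac\eps{6(1+h)^2}.
\end{equation}
The first follows from $(1+h)^2e^{-h}\le4/e$ and $\int_0^1\rho e^{-\rho h}d\rho\le\min\{\frac12,h^{-2}\}$. For the second, integrate $\eps\rho(1-\rho(1+h))$ over $[0,1/(1+h)]$.

Fix a profile $w$ and an offer $o=(j,\ell)$. Suppose that $j$ is posted at level $\ell$ and all other items are posted at their base levels. By \eqref{eq:rho},
\begin{equation}\label{eq:first}
\tfrac\eps6\,d_w(o;\theta)\le\pr[j\text{ is the first choice}]\le3\,d_w(o;\theta).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:good}}

By \eqref{eq:H} and the bound on buyers who are not clean, the load of a set $W$ under $(\theta,0)$ is at most $\mu_W(\theta)+4\ln(1/\eps)+1$.

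Apply Lemma~\ref{lem:switch} with $W=\{j\}$, $\phi=\phi^+=1$ and $k=\lceil20\ln(mn\Lambda)\rceil$. Markov's inequality and \eqref{eq:large} give
\[
\pr[\mu_{\{j\}}(\theta)>\Lambda/2]\le\Big(\frac{2(b+k)}{t\Lambda}\Big)^k\le e^{-k}.
\]
Given $\theta$, the variable $\widehat D_o/4$ is a Poisson sum of terms in $[0,1]$ with mean $D_o/4$. By Bernstein's inequality, $|\widehat D_o-D_o|\le(D_o+\Lambda)/2$ except with probability $2e^{-\Lambda/40}$. A union bound over items and offers proves the first claim.

Now let $(\theta,q)$ be good. Discounts on other items only make $j$ less likely to be chosen. So by \eqref{eq:first}, the expectation in (a) is at most $\sum_\ell3q_{(j,\ell)}D_{(j,\ell)}\le6(L+1)\Lambda^{-15}\le\Lambda^{-3}$.

A buyer whose first choice is not discounted has the same first choice under $(\theta,0)$. Hence $\load(W)\le\mu_W(\theta)+4\ln(1/\eps)+1+\Lambda^{-3}|W|$, which gives (b).

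Finally, by \eqref{eq:first}, the load of $j$ under $(\theta,0)$ is at least $\frac\eps6\pi_oD_o$ for each offer $o$ of $j$. So $\pi_o(D_o+\Lambda)\le6\Lambda/\eps+\Lambda\le\Lambda^2$, which is (c). \qed

\subsection{Proof of Lemma~\ref{lem:wel}}

We compare the learned pricing with the exact Walrasian prices of the sample. For a price vector $p$, let $u_z(p)=\max\{0,\max_j(\tilde v_j-p_j)\}$. Let $V(S)$ be the maximum effective value of an allocation to $S$ with $b$ copies of each item, and let $\lambda=\lambda(S)$ be the prices of Theorem~\ref{thm:walras}. Let $G(t)=\E V(S)$ when $S$ has rate $t$.

Throughout, $\int$ integrates over a fresh low buyer $v\sim\nu$ together with her draw from the learned pricing. In particular, $u_z(P)$ is her effective utility under this pricing.

\smallskip\noindent\textbf{The Walrasian benchmark.} For $t\in[(1-\eps)N,N]$ we have $b\le tB$. So the probability that a sample buyer with values $v$ receives $j$ in an optimal allocation is a feasible LP solution. Hence
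\begin{equation}\label{eq:Gupper}
G(t)\le e^\eps t\cdot\opt\le\Lambda\cdot\opt .
\end{equation}
Let $\opt_{\rm low}$ be the value of the LP restricted to low buyers, and let $x$ attain it. Let each sample buyer with all items visible propose to $j$ with probability $(1-9\eps)x_j(v)$, and accept her if fewer than $b$ others propose to $j$. The number of those others is Poisson with mean at most $b-\eps NB$, so she is accepted with probability at least $1-\eps$. Hence $G(t)\ge(1-O(\eps))\,t\cdot\opt_{\rm low}$.

By the definition of $\lambda$, we have $V(S+z)-V(S)=u_z(\lambda(S))$, and every optimal allocation to $S+z$ gives $z$ an option attaining $u_z(\lambda(S))$. View $u_z$ as a function of $X$. For almost every $X$, the derivative $\partial_Xu_z$ equals the effective value of every such option. So for fixed $t$, Theorem~\ref{thm:mecke} gives
\begin{equation}\label{eq:G}
\E\int\partial_Xu_z(\lambda)=\frac{G(t)}t\qquad\text{and}\qquad 0\le G'(t)=\E\int u_z(\lambda)\le\frac{G(t)}t\le2\opt .
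\end{equation}

\noindent\textbf{From utility to value.} Put $\delta_z=u_z(P)-u_z(\lambda)$, so that $|\delta_z|\le2H$. Integrate by parts against the density of $X$. Its logarithmic derivative has absolute value $\Lambda$, and its value at $\pm\eps$ is at most $\Lambda e^{-\eps\Lambda}$. Therefore
\[
\Big|\E\int\partial_X\delta_z\Big|\le\Lambda\,\E\int|\delta_z|+4nH\Lambda e^{-\eps\Lambda}.
\]
The last term is $O(\eps)\opt$ by \eqref{eq:large} and \eqref{eq:H}. We show below that, averaging also over $t$,
\begin{equation}\label{eq:close}
\E\int\delta_z^+\le O(\Lambda^{-2})\opt\qquad\text{and}\qquad\E\int\delta_z\ge-O(\Lambda^{-2})\opt .
\end{equation}
Since $|\delta_z|=2\delta_z^+-\delta_z$, it follows that $\E\int\partial_Xu_z(P)\ge\opt_{\rm low}-O(\eps)\opt$. The true value of a buyer's first choice is at least $e^{-\eps}\partial_Xu_z(P)$. So low buyers contribute at least $\opt_{\rm low}-O(\eps)\opt$ to $\E[\wel]$.

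\smallskip\noindent\textbf{Buyers who are not low.} Let $p_j=\p(\lfloor\theta_j\rfloor)$ and $\bar p=(1+3\kappa)p$. We always have $P_j\le\bar p_j$, and $P_j\ge p_j$ unless $j$ is discounted. At $\theta(S)$, the first choices of the sample form a feasible fractional allocation in which every buyer has nonnegative utility. Thus
\begin{equation}\label{eq:rev}
(b-2\beta)\sum_{j:\theta_j>0}p_j\le\sum_jY_jp_j\le V(S)-\sum_{z\in S}u_z(\bar p)\le V(S).
\end{equation}
By \eqref{eq:Gupper}, this gives $\E\|\bar p\|_\infty=O(\opt/B)$. When all items are visible, a buyer's first choice has value at least $\|v\|_\infty-e^\eps\|\bar p\|_\infty$. The buyers who are not low have measure at most $\eps B$ by \eqref{eq:H}. So they contribute at least
\[
(1-\eps)\int_{\|v\|_\infty>H}\|v\|_\infty\,d\nu-O(\eps)\opt\ \ge\ \opt-\opt_{\rm low}-O(\eps)\opt .
\]
This proves the lemma, given \eqref{eq:close}.

\smallskip\noindent\textbf{The first bound in \eqref{eq:close}.} Let $f_j=(\lambda_j-p_j)^+$, and give the outside option value and price zero. Suppose that $z\in S$ receives $j$ in a fixed optimal allocation, and chooses $j'$ under $(\theta,0)$ for some position of her $U$'s. Then
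\[
\tilde v_j-\lambda_j\ge\tilde v_{j'}-\lambda_{j'}\qquad\text{and}\qquad\tilde v_{j'}-p_{j'}\ge\tilde v_j-(1+3\kappa)p_j .
\]
If $f_j>0$, then $p_j<\lambda_j\le\tilde v_j$, and adding the two inequalities gives $f_{j'}\ge f_j-3\kappa\tilde v_j$. This also holds trivially if $f_j=0$.

Average over the $U$'s and sum over $z$. Items with $f_j>0$ are fully allocated in the optimal allocation, while $Y_j\le b-\beta$ for all $j$. Hence $(b-\beta)\|f\|_1\ge b\|f\|_1-3\kappa V(S)$, that is, $\|f\|_1\le3\Lambda^{-4}V(S)$.

A fresh buyer with first choice $j$ has $\delta_z\le\lambda_j-P_j$. This is at most $f_j$ if $j$ is not discounted, and at most $\lambda_j$ otherwise. A buyer with an empty list has $\delta_z\le0$. For a good pricing, Lemma~\ref{lem:good}(a) and $\|\lambda\|_1\le V(S)$ therefore give
\[
\int\delta_z^+\le\Lambda\|f\|_1+\Lambda^{-3}\|\lambda\|_1\le4\Lambda^{-3}V(S).
\]
For any other pricing the integral is at most $2nH$. The bound now follows from \eqref{eq:Gupper}, \eqref{eq:H} and Lemma~\ref{lem:good}.

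\smallskip\noindent\textbf{The second bound in \eqref{eq:close}.} By \eqref{eq:rev}, the duality gap of $\bar p$ on the sample satisfies
\[
\sum_{z\in S}u_z(\bar p)+b\|\bar p\|_1-V(S)\le\sum_j\big((1+3\kappa)b-Y_j\big)p_j\le\beta V(S)+2bm\,\p(0).
\]
Its expectation is at most $2\Lambda^{-5}\opt$. Let $\eta=\Lambda^{-3}$, and let $S'$ be an independent Poisson process with intensity $\eta\tilde\nu$. Weak duality gives $V(S\cup S')\le\sum_{z\in S\cup S'}u_z(\bar p)+b\|\bar p\|_1$. Take expectations and use $u_z(P)\ge u_z(\bar p)$. For fixed $t$ we obtain
\[
\E\int u_z(P)\ge\frac{G(t+\eta)-G(t)}\eta-2\Lambda^{-2}\opt .
\]
Now average over $t\in[t_0,N]$, where $t_0=(1-\eps)N$. Since $G$ is increasing, the average of the first term is at least
\[
\frac{G(N)-G(t_0+\eta)}{\eps N}\ \ge\ \E_t[G'(t)]-\frac{2\eta\,\opt}{\eps N}\ \ge\ \E\int u_z(\lambda)-2\Lambda^{-2}\opt,
\]
where we used \eqref{eq:G} and $\eps N\ge1/\Lambda$. \qed

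\subsection{Proof of Lemma~\ref{lem:dom}}

Call a good pricing \emph{nearby} if $\|\theta-\theta'\|_1\le\Lambda^{20}$. We may assume that there is a nearby pricing $(\theta^*,q^*)$. Put $a_o=1/(D_o(\theta^*)+\Lambda)$ and $\Gamma=\Lambda^{60}$, so that $\Delta=\Gamma^6$.

\smallskip\noindent\textbf{Nearby pricings make each offer at a comparable rate.} Fix $w$ and $o$. The levels at which another item $j'$ beats $o$ form an initial segment, and the probability that its base level lies in this segment is $1$-Lipschitz in $\theta_{j'}$. So $|h_w(o;\theta)-h_w(o;\theta^*)|\le2\Lambda^{20}$ for every nearby $(\theta,q)$. Hence $D_o(\theta)$ and $D_o(\theta^*)$ are within a factor $(1+2\Lambda^{20})^2\le\Lambda^{41}$ of each other. By goodness and Lemma~\ref{lem:good}(c), every nearby pricing satisfies
\begin{equation}\label{eq:rates}
q_o\ge a_o/\Gamma\qquad\text{and}\qquad\pi_o(\theta)+q_o\le\Gamma a_o\qquad\text{for all offers }o .
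\end{equation}

\noindent\textbf{A common bound on the lists.} Let $A_w(o)=\sum_{o'\succ_wo}a_{o'}$. Fix a nearby pricing, a profile $w$, the value of $\rho$, and offers $o_1\succ_w\dots\succ_wo_r\succ_w\emptyset$ of distinct items $j_1,\dots,j_r$. Given $w$ and $\rho$, the items are independent. Item $j_l$ is visible and posted at offer $o_l$ with probability at most $\rho\Gamma a_{o_l}$.

For the list to begin with these offers, no other item may be visible with an activated offer better than $o_r$. The activation probabilities of any one item sum to at most $1$, and $1-e^{-x}\ge x/2$ on $[0,1]$. So this has probability at most
\[
\exp\Big(-\frac\rho2\Big(\sum_{o'\succ_wo_r}q_{o'}-r\Big)\Big)\le e^r\exp\Big(-\frac{\rho A_w(o_r)}{2\Gamma}\Big).
\]
Thus, under every nearby pricing, the probability that the list of $w$ begins with $j_1,\dots,j_r$ is at most
\[
\psi_w(j_1,\dots,j_r):=\E_\rho\sum_{o_1\succ_w\dots\succ_wo_r\succ_w\emptyset}\ \prod_{l=1}^r(e\Gamma\rho a_{o_l})\cdot\exp\Big(-\frac{\rho A_w(o_r)}{2\Gamma}\Big),
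\]
where $o_l$ ranges over the offers of $j_l$.

\smallskip\noindent\textbf{The mass at an item.} Fix $j_r=j$ and $r\le\Lambda+1$, and write $o=o_r$ and $A=A_w(o)$. Summing over the earlier items and their offers gives a factor of at most $(e\Gamma\rho A)^{r-1}$. Also $(\rho A)^{r-1}e^{-\rho A/(4\Gamma)}\le(4\Gamma r)^{r-1}$. By \eqref{eq:rates} we have $h_w(o;\theta^*)\le\Gamma A$, so \eqref{eq:rho} yields
\[
\E\big[\rho e^{-\rho A/(4\Gamma)}\big]\le\frac3{(1+A/(4\Gamma))^2}\le\frac{48\Gamma^4}{(1+h_w(o;\theta^*))^2}.
\]
Integrate over $w$ and use $a_oD_o(\theta^*)\le1$. This gives
\begin{equation}\label{eq:mass}
\sum_{|Q|=r-1}\int\psi_w(Q,j)\,d\bar\nu\le(4e\Gamma^2r)^{r-1}\cdot48e\Gamma^5\sum_{o\text{ of }j}a_oD_o(\theta^*)\le\Gamma^{6r}=\Delta^r .
\end{equation}
Since $K^+(Q,j)\le\int\psi_w(Q,j)\,d\bar\nu$, the first claim follows.

\smallskip\noindent\textbf{The mass at a buyer.} Fix $w$ and $\rho$. Almost surely there are no ties, so the intervals $\frac\rho{2\Gamma}\big[A_w(o),A_w(o)+a_o\big)$ are disjoint. Each has length at most $1$. Comparing with $\int_0^\infty e^{-x}dx$ gives $\sum_j\psi_w(j)\le2e^2\Gamma^2\le\Delta$. Together with the case $r=1$ of \eqref{eq:mass}, this shows that $x_j(v)=\E_{X,\zeta}[\psi_w(j)]/\Delta$ is feasible for the LP. Hence
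\[
\sum_j\wel_j^+\le\int\sum_jv_j\psi_w(j)\,d\bar\nu\le\Delta\cdot\opt . \tag*{$\square$}
\]

\end{document}
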